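\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}

\newcommand{\as}{\stackrel{a.s.}{\rightarrow}}
\newcommand{\inP}{\stackrel{P}{\rightarrow}}
\newcommand{\inL}{\stackrel{\mathcal L}{\rightarrow}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On a Short Proof of Consistency and Asymptotic Normality in
Stochastic Differential Equations with Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB16} studied independent stochastic differential equations ($SDE$'s) whose
drifts are multiplied by Gaussian random effects, and whose initial values and
observation times vary between individuals. Their main result is that the maximum
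likelihood estimator ($MLE$) of the mean and variance of the random effects is weakly
consistent and asymptotically normal.

In this article we give a short, direct proof. After multiplication by a bounded
weight, the log-likelihood ratio equals a linear function of the score minus a
non-negative term. This identity bounds the Kullback-Leibler divergence from below, and
the classical law of large numbers and central limit theorem complete the argument. The
proof needs fewer assumptions and gives strong consistency. It also shows that the
Fisher information is invertible unless the likelihood is constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{DGS13} and \citet{MB16} investigate the system of $SDE$'s
\begin{equation}
dX_i(t)=\phi_i\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\qquad i=1,\ldots,n.
\label{eq:sde}
\end{equation}
The $i$-th path is observed throughout $[0,T_i]$, and $b$, $\sigma$, $x^i$, $T_i$ are
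known. The standard Brownian motions $W_i$ and the unobserved random effects
$\phi_i\sim N(\mu,\omega^2)$ are mutually independent. The parameter
$\theta=(\mu,\omega^2)$ ranges over a set $\Omega$ containing the true value
$\theta_0=(\mu_0,\omega_0^2)$. Write
\[
U_i=\int_0^{T_i}\frac{b(X_i(s))}{\sigma^2(X_i(s))}\,dX_i(s),\qquad
V_i=\int_0^{T_i}\frac{b^2(X_i(s))}{\sigma^2(X_i(s))}\,ds,
\]
with $0/0$ read as $0$. We keep the basic assumptions (H1$'$) and (H2$'$) of \citet{MB16}.
\begin{itemize}
\item[(H1)] (i) The functions $b$ and $\sigma$ are $C^1$ on $\mathbb R$ and grow at most
linearly.\\
(ii) Each $V_i$ is finite almost surely.
\item[(H2)] $\Omega$ is a compact subset of $\mathbb R\times(0,\infty)$.
\end{itemize}
Our starting point, like theirs, is the likelihood that \citet{DGS13} obtain from
Girsanov's theorem and a Gaussian integration. Under (H1), for every
$\theta\in\mathbb R\times(0,\infty)$, the law of $X_i$ has the density
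\begin{equation}
\lambda_i(\theta)=\frac{1}{(1+\omega^2V_i)^{1/2}}
\exp\left\{\frac{\omega^2U_i^2+2\mu U_i-\mu^2V_i}{2(1+\omega^2V_i)}\right\}
\label{eq:lik}
\end{equation}
with respect to a measure that does not depend on $\theta$. The $MLE$ $\hat\theta_n$ is any
measurable maximizer of $\prod_{i=1}^n\lambda_i(\theta)$ over $\Omega$.

When all the pairs $(x^i,T_i)$ coincide, the paths are independent and identically
distributed ($iid$). For this case \citet{DGS13} prove weak consistency and asymptotic
normality, securing identifiability through an assumption on the joint density of
$(U_1,V_1)$. The main result of \citet{MB16}, their Theorems 7 and 8, concerns the
non-$iid$ case, where $(x^i,T_i)$ is a convergent sequence. They check five conditions of
\citet{Hoadley71} for consistency and nine for normality. The verification relies on
estimates imported from \citet{DGS13} and on repeated use of a theorem on continuity of
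moments in $(x,T,\theta)$, while strict positivity of the Kullback-Leibler divergence is
taken for granted. \citet{MB18,MB20} follow the same route for models with covariates and
with mixtures. \citet{GSD17} treat multivariate models through local asymptotic normality
and the conditions of Ibragimov and Has'minskii. For a survey, see \citet{Delattre20}.

In this article we argue directly from (\ref{eq:lik}). The key step is the identity
(\ref{eq:key}), which leads in a few lines to a quadratic lower bound on the
Kullback-Leibler divergence. We are not aware of an earlier appearance of this bound. Its
constant, like those of our moment bounds, does not depend on $(x^i,T_i)$. Hence one
argument covers the $iid$ and non-$iid$ cases, and continuity in $(x,T)$ is needed only
once, to find the limit of the information matrices. The other ingredients are known. The
moment relations of Section \ref{subsec:moments}, and the device of shifting $\mu$, are due
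to \citet[Lemma 1 and Proposition 5]{DGS13}; we include their short proofs. Section
\ref{sec:asymp} follows the classical scheme of \citet{Wald49} and \citet{Cramer46}, with
the usual equicontinuity argument for uniform convergence (see \citealp{Newey91}).

Section \ref{sec:ratio} studies a single path, and Section \ref{sec:asymp} proves the limit
theorems. Section \ref{sec:setups} deduces the results of \citet{MB16}, their main result
being contained in Theorem \ref{thm:main}. Section \ref{sec:conclusion} concludes.

Throughout, $P$ and $E$ refer to $\theta_0$, and $\bar Y_n=n^{-1}\sum_{i=1}^nY_i$ for any
sequence $Y_i$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\Id$ for the
identity matrix. Almost sure convergence, convergence in probability and convergence in law
are written $\as$, $\inP$ and $\inL$.

\section{Properties of the log-likelihood ratio}
\label{sec:ratio}

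In this section we assume (H1) and (H2), fix one individual, and drop the index $i$.

\subsection{An identity for the log-likelihood ratio}

Let $h=(a,c)^T=\theta-\theta_0$ and $R(h)=\log\{\lambda(\theta_0+h)/\lambda(\theta_0)\}$.
Since (\ref{eq:lik}) is a strictly positive probability density,
\begin{equation}
Ee^{R(h)}=1\qquad\mbox{whenever }\theta_0+h\in\mathbb R\times(0,\infty).
\label{eq:one}
\end{equation}
This is the only property of the $SDE$ used in this section. Define
\[
\gamma=\frac{U-\mu_0V}{1+\omega_0^2V},\qquad
I=\frac{V}{1+\omega_0^2V},\qquad
\rho=\frac{1+\omega^2V}{1+\omega_0^2V}=1+cI,\qquad
S=\begin{pmatrix}\gamma\\ (\gamma^2-I)/2\end{pmatrix}.
\]
Note that $0\le I\le\omega_0^{-2}$, and that $\rho$ lies between $1$ and
$\omega^2/\omega_0^2$. For $V>0$, (\ref{eq:lik}) reads
\[
2\log\lambda(\theta)=\frac{U^2}{V}-\log(1+\omega^2V)-\frac{(U-\mu V)^2}{V(1+\omega^2V)},
\]
so that
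\[
2R(h)=-\log\rho+\frac{\gamma^2}{I}-\frac{(\gamma-aI)^2}{I\rho}
=-\log\rho+\frac{2a\gamma+c\gamma^2-a^2I}{\rho}.
\]
By continuity, the last expression is also valid for $V=0$. Multiplying by $\rho/2$ and
using $cI=\rho-1$, we obtain
\begin{equation}
\boxed{\;\rho R(h)=h^TS-\tfrac12\left\{a^2I+\psi(\rho)\right\},\;}
\qquad\mbox{where }\psi(y)=y\log y-y+1\geq0.
\label{eq:key}
\end{equation}
Inserting $\psi(\rho)=c^2I^2/2+O(|c|^3)$ and $1/\rho=1-cI+O(c^2)$ shows that
\begin{equation}
\nabla R(0)=S,\qquad
-\nabla^2R(0)=J:=\begin{pmatrix}I&\gamma I\\ \gamma I&\gamma^2I-I^2/2\end{pmatrix}.
\label{eq:deriv}
\end{equation}
Thus $S$ is the score, and $\mathcal I=E(SS^T)$ is the Fisher information at $\theta_0$.

\subsection{Moments}
\label{subsec:moments}

For $c=0$, (\ref{eq:one}) becomes
\begin{equation}
E\exp\left(a\gamma-a^2I/2\right)=1\qquad\mbox{for all }a\in\mathbb R.
\label{eq:shift}
\end{equation}
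Hence $Ee^{a\gamma}\leq\exp\{a^2/(2\omega_0^2)\}$, and each absolute moment of $\gamma$ has
a bound depending only on its order and on $\omega_0^2$. The integrand of (\ref{eq:shift})
is a power series $\sum_kp_ka^k/k!$, with
\[
p_1=\gamma,\qquad p_2=\gamma^2-I,\qquad p_3=\gamma^3-3\gamma I,\qquad
p_4=\gamma^4-6\gamma^2I+3I^2.
\]
Its partial sums are dominated by the integrable variable $\exp(|a\gamma|+a^2I/2)$. We may
therefore integrate term by term, which gives $Ep_k=0$ for all $k\geq1$. The entries of $S$
are $p_1$ and $p_2/2$, and those of $SS^T-J$ are $p_2$, $p_3/2$ and $p_4/4$. Consequently,
\begin{equation}
ES=0,\qquad EJ=\mathcal I.
\label{eq:bartlett}
\end{equation}

Now fix a compact rectangle $H$ with $\Omega-\theta_0$ in its interior and
$\theta_0+H\subset\mathbb R\times(0,\infty)$. Choose $M\geq1$ such that
$1/M\leq\omega^2/\omega_0^2\leq M$ on $\theta_0+H$. Then $1/M\leq\rho\leq M$ for $(h,I)$ in
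the compact set $H\times[0,\omega_0^{-2}]$. By (\ref{eq:key}), $R(h)$ is a polynomial of
degree at most two in $\gamma$, whose coefficients are smooth functions of $(h,I)$ on this
set. So there is a constant $C$, depending only on $H$ and $\theta_0$, such that
\begin{equation}
\sup_{h\in H}\|\nabla^kR(h)\|\leq B:=C(1+\gamma^2),\qquad k=0,1,2,3.
\label{eq:envelope}
\end{equation}
Every moment of $B$ is bounded uniformly in the initial value and the observation time.

\subsection{Lower bound for the Kullback-Leibler divergence}

The divergence is $-ER(h)$. Identity (\ref{eq:key}) gives the sign of $E\{\rho R(h)\}$, so
our task is to remove the random weight $\rho$. For $y>0$ and $r\in\mathbb R$,
\begin{equation}
yr\leq e^r-1+\psi(y)\leq e^r-1+(y-1)^2.
\label{eq:young}
\end{equation}
The first inequality is Young's: $e^r$ lies above its tangent at $\log y$. The second
follows from $\log y\leq y-1$. Also, $\psi(y)\geq(y-1)^2/(2M)$ on $(0,M]$, because
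$\psi(1)=\psi'(1)=0$ and $\psi''(y)=1/y$.

Let $h\in H$ and $\epsilon=1/(8M)$. Taking expectations in (\ref{eq:key}) and using $ES=0$,
we get
\begin{equation}
E\{\rho R(h)\}\leq-\tfrac12a^2E(I)-2\epsilon c^2E(I^2).
\label{eq:w1}
\end{equation}
Put $y=1+\epsilon-\epsilon\rho=1-\epsilon cI$, which is positive since $\rho\leq M$. By
(\ref{eq:young}) and (\ref{eq:one}),
\begin{equation}
E\{yR(h)\}\leq\epsilon^2c^2E(I^2).
\label{eq:w2}
\end{equation}
The combined weight $\epsilon\rho+y=1+\epsilon$ is not random. Adding $\epsilon$ times
(\ref{eq:w1}) to (\ref{eq:w2}) therefore yields
\[
(1+\epsilon)\,ER(h)\leq-\tfrac12\epsilon a^2E(I)-\epsilon^2c^2E(I^2).
\]
Since $I\geq\omega_0^2I^2$, this proves the first inequality of the next theorem, with
$\kappa=\min\{\epsilon\omega_0^2/2,\epsilon^2\}/(1+\epsilon)$. The second follows on letting
$h\rightarrow0$ along rays, because (\ref{eq:deriv}), (\ref{eq:bartlett}) and
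(\ref{eq:envelope}) give $-ER(h)=\frac12h^T\mathcal Ih+O(\|h\|^3)$.

\begin{theorem}
\label{thm:kl}
Assume (H1) and (H2). There is $\kappa>0$, depending only on $H$ and $\theta_0$, such that
\[
-ER(h)\geq\kappa E(I^2)\|h\|^2\quad(h\in H),\qquad\qquad
h^T\mathcal Ih\geq2\kappa E(I^2)\|h\|^2\quad(h\in\mathbb R^2).
\]
\end{theorem}

In particular, $\mathcal I$ is invertible if $P(V>0)>0$. If instead $V=0$ almost surely,
then (\ref{eq:bartlett}) gives $E(U^2)=E(\gamma^2)=E(I)=0$, so the likelihood is constant
and $\mathcal I=0$.

\section{Consistency and asymptotic normality of $MLE$}
\label{sec:asymp}

We now restore the index $i$. We use two classical facts: Kolmogorov's strong law, and
Lyapunov's central limit theorem combined with the Cram\'er-Wold device.

\begin{theorem}[Kolmogorov, Lyapunov]
\label{thm:classical}
Let $Y_1,Y_2,\ldots$ be independent random vectors of a fixed dimension with
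$\sup_iE\|Y_i\|^3<\infty$.
\begin{enumerate}
\item[(a)] $\bar Y_n-E\bar Y_n\as0$.
\item[(b)] If $EY_i=0$ for all $i$, and the least eigenvalue of
$\Sigma_n=n^{-1}\sum_{i=1}^nE(Y_iY_i^T)$ has a positive lower limit, then
$\sqrt n\,\Sigma_n^{-1/2}\bar Y_n\inL N(0,\Id)$.
\end{enumerate}
\end{theorem}

By (\ref{eq:envelope}), the moment condition holds for $B_i$, $S_i$, $J_i$, and $R_i(h)$
with $h\in H$. In particular, $\sup_n\bar B_n<\infty$ almost surely.

In this section the pairs $(x^i,T_i)$ need not converge, or even be bounded. We require only
that the average information about $\mu$ stay away from zero:
\begin{itemize}
\item[(H3)] $\liminf_{n\rightarrow\infty}n^{-1}\sum_{i=1}^nE(I_i)>0$.
\end{itemize}
By Jensen's inequality the same then holds with $I_i^2$ in place of $I_i$. Averaging Theorem
\ref{thm:kl} over $i$, we find $\delta>0$ such that, for all large $n$,
\begin{equation}
E\bar R_n(h)\leq-\delta\|h\|^2\quad(h\in H),\qquad\qquad
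h^T\bar{\mathcal I}_nh\geq2\delta\|h\|^2\quad(h\in\mathbb R^2).
\label{eq:avg}
\end{equation}
Write $\hat h_n=\hat\theta_n-\theta_0$. This maximizes $\bar R_n$ over $\Omega-\theta_0$.

\subsection{Strong consistency of $MLE$}

Let $\Delta_n(h)=\bar R_n(h)-E\bar R_n(h)$. By Theorem \ref{thm:classical}(a), almost surely
$\Delta_n(h)\rightarrow0$ for all $h$ in a countable dense subset of $H$. By
(\ref{eq:envelope}), $\Delta_n$ is Lipschitz on $H$ with constant $\bar B_n+E\bar B_n$, which
is almost surely bounded in $n$. Since $H$ is compact, it follows that
$\sup_H|\Delta_n|\as0$. For large $n$, (\ref{eq:avg}) gives
\[
0=\bar R_n(0)\leq\bar R_n(\hat h_n)\leq\sup_H|\Delta_n|-\delta\|\hat h_n\|^2.
\]
Hence $\hat h_n\as0$, and we have proved the following.

\begin{theorem}
\label{thm:cons}
Under (H1)--(H3), $\hat\theta_n\as\theta_0$.
\end{theorem}

\subsection{Asymptotic normality of $MLE$}

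For normality we add the usual condition:
\begin{itemize}
\item[(H4)] $\theta_0$ is an interior point of $\Omega$.
\end{itemize}
By Theorem \ref{thm:cons}, almost surely $\hat\theta_n$ is an interior point for all large
$n$, and then
\[
0=\nabla\bar R_n(\hat h_n)=\bar S_n-A_n\hat h_n,\qquad\mbox{where }
A_n=-\int_0^1\nabla^2\bar R_n(t\hat h_n)\,dt.
\]
By (\ref{eq:bartlett}), (\ref{eq:envelope}) and Theorem \ref{thm:classical}(a),
\[
\|A_n-\bar{\mathcal I}_n\|\leq\|\bar J_n-E\bar J_n\|+\bar B_n\|\hat h_n\|\as0.
\]
The eigenvalues of $\bar{\mathcal I}_n$ are bounded above by (\ref{eq:envelope}), and for
large $n$ they are at least $2\delta$ by (\ref{eq:avg}). So $A_n$ is eventually invertible,
and
\[
\sqrt n\,\bar{\mathcal I}_n^{1/2}\hat h_n
=\left(\bar{\mathcal I}_n^{1/2}A_n^{-1}\bar{\mathcal I}_n^{1/2}\right)
\left(\sqrt n\,\bar{\mathcal I}_n^{-1/2}\bar S_n\right).
\]
The first factor tends to $\Id$ almost surely. The second tends in law to $N(0,\Id)$ by
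Theorem \ref{thm:classical}(b). Slutsky's lemma now gives the result.

\begin{theorem}
\label{thm:norm}
Under (H1)--(H4),
$\sqrt n\,\bar{\mathcal I}_n^{1/2}(\hat\theta_n-\theta_0)\inL N(0,\Id)$.
\end{theorem}

\section{The $iid$ and non-$iid$ set-ups}
\label{sec:setups}

\subsection{The $iid$ set-up}

Here $\bar{\mathcal I}_n=\mathcal I_1$, and (H3) says that $P(V_1>0)>0$, or equivalently that
$\mathcal I_1$ is invertible. Theorems \ref{thm:cons} and \ref{thm:norm} thus give Theorems 2
and 4 of \citet{MB16}. Their Theorem 2 is stated without the condition $P(V_1>0)>0$, but the
condition is necessary. When it fails, as it does for $b\equiv0$, every point of $\Omega$
maximizes the likelihood.

\subsection{The non-$iid$ set-up}

\citet{MB16} take the pairs $(x^i,T_i)$ in a compact set and relabel a convergent
subsequence, so that their non-$iid$ set-up is
\begin{equation}
(x^i,T_i)\rightarrow(x^\infty,T^\infty)\in\mathbb R\times[0,\infty).
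\label{eq:design}
\end{equation}
Their assumption (H6$'$) bounds $b^2/\sigma^2$ by a power of $x$. We need less:
\begin{itemize}
\item[(H5)] On each bounded interval, $b^2$ is at most a constant multiple of $\sigma^2$.
\end{itemize}
This holds automatically if $\sigma$ has no zeros. It implies (H1)(ii) for every initial
value and observation time, since the paths are continuous.

Let $\mathcal I_{x,T}$ be the Fisher information at $\theta_0$ of a path started at $x$ and
observed on $[0,T]$, and put $\mathcal I(\theta_0)=\mathcal I_{x^\infty,T^\infty}$. The
Appendix proves the following by a standard localization argument.

\begin{theorem}
\label{thm:cont}
Under (H1)(i) and (H5), the map $(x,T)\mapsto\mathcal I_{x,T}$ is continuous at every point
with $\sigma(x)\neq0$.
\end{theorem}

Suppose that $\mathcal I(\theta_0)$ is invertible. Then $\sigma(x^\infty)\neq0$, for otherwise
(H5) gives $b(x^\infty)=0$, the path from $x^\infty$ is constant, and
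$\mathcal I(\theta_0)=0$. Theorem \ref{thm:cont} therefore gives
$\mathcal I_i\rightarrow\mathcal I(\theta_0)$, and so
$\bar{\mathcal I}_n\rightarrow\mathcal I(\theta_0)$. By (\ref{eq:bartlett}), the average in
(H3) is the upper left entry of $\bar{\mathcal I}_n$. Its limit is positive, so (H3) holds.
Theorems \ref{thm:cons} and \ref{thm:norm} now yield the main result.

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:design}), (H1)(i), (H2), (H4) and (H5), and let $\mathcal I(\theta_0)$ be
invertible. Then $\bar{\mathcal I}_n\rightarrow\mathcal I(\theta_0)$,
\[
\hat\theta_n\as\theta_0\qquad\mbox{and}\qquad
\sqrt n\left(\hat\theta_n-\theta_0\right)\inL N\left(0,\mathcal I^{-1}(\theta_0)\right).
\]
\end{theorem}

This contains Theorems 7 and 8 of \citet{MB16}. Indeed, our (H1)(i), (H2), (H4) and the
invertibility condition are their (H1$'$)(i) and (H2$'$)--(H4$'$), and our (H5) follows from
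their (H6$'$). Their (H5$'$), which makes the random effect a continuous function of the
initial value, is not used.

Passing to a subsequence can also be avoided. Suppose that the pairs $(x^i,T_i)$ are bounded
and that $\mathcal I_{x,T}$ is invertible at each of their limit points. Theorem
\ref{thm:cont} then gives $\liminf_iE(I_i)>0$, so Theorems \ref{thm:cons} and \ref{thm:norm}
apply to the whole sequence.

\section{Summary and conclusion}
\label{sec:conclusion}

We have derived the main theorem of \citet{MB16} from the identity (\ref{eq:key}) and the fact
that a likelihood ratio has mean one. These provide the moment bounds, identifiability and
invertibility of the information, with no appeal to a general theorem on maximum likelihood
and no moment estimate for $X_i$ or $V_i$. In the non-$iid$ set-up the argument also improves
weak consistency to strong consistency.

By Theorem \ref{thm:kl}, the invertibility assumption in Theorem \ref{thm:main} says only that
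$V$ is not almost surely zero at $(x^\infty,T^\infty)$. It holds, for example, whenever
$T^\infty>0$ and $b(x^\infty)\neq0$.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Let $(x_m,T_m)\rightarrow(x,T)$ with $\sigma(x)\neq0$, and let $T^*=\sup_mT_m$. Only laws
matter, so we solve (\ref{eq:sde}) on $[0,T^*]$ with a single pair $(\phi,W)$. Denote the
solutions started at $x_m$ and $x$ by $Z_m$ and $Z$, and put $D_m=Z_m-Z$.

For $L>0$ let
\[
\tau_m=T^*\wedge\inf\left\{t:\ |\phi|+|Z(t)|\geq L\ \mbox{ or }\ |D_m(t)|\geq1\right\},
\qquad g_m(t)=E\sup_{s\leq t\wedge\tau_m}D_m^2(s).
\]
The functions $b$ and $\sigma$ are Lipschitz on $[-L-1,L+1]$. The Cauchy-Schwarz and Doob
inequalities thus give $g_m(t)\leq3|x_m-x|^2+C_L\int_0^tg_m(s)\,ds$, with $C_L$ independent of
$m$. By Gronwall's lemma, $g_m(T^*)\rightarrow0$. For $0<\eta<1$,
\[
P\Big(\sup_{t\leq T^*}|D_m(t)|>\eta\Big)
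\leq P\Big(|\phi|+\sup_{t\leq T^*}|Z(t)|\geq L\Big)+\eta^{-2}g_m(T^*).
\]
Letting $m\rightarrow\infty$ and then $L\rightarrow\infty$ shows that
$\sup_{t\leq T^*}|D_m(t)|\inP0$.

The function $f=b/\sigma$ is continuous on the open set $\{\sigma\neq0\}$, and $Z$ never
leaves this set. To see the latter, let $z$ be the nearest zero of $\sigma$ on either side of
$x$, if there is one. By (H5), $b(z)=0$, so $b(y)$ and $\sigma(y)$ are each $y-z$ times a
continuous function. Hence $Z-z$ is $x-z$ times a stochastic exponential, and does not vanish.

Put $F_m(t)=f(Z_m(t))1_{\{t\leq T_m\}}$ and $F(t)=f(Z(t))1_{\{t\leq T\}}$. With all integrals
taken over $[0,T^*]$, the two preceding paragraphs give $\int(F_m-F)^2dt\inP0$. This implies
$\int F_m\,dW\inP\int F\,dW$ \citep[Proposition 3.2.26]{KS91}. Therefore the statistics of
the paths $Z_m$ and $Z$ satisfy
\[
V^{(m)}=\int F_m^2\,dt\inP V,\qquad U^{(m)}=\phi V^{(m)}+\int F_m\,dW\inP U.
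\]
The score is a continuous function of $(U,V)$, so the scores converge in probability as well.
Their third absolute moments are bounded by (\ref{eq:envelope}). Their second moments
therefore converge, that is, $\mathcal I_{x_m,T_m}\rightarrow\mathcal I_{x,T}$.
\end{proof}

\end{document}
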